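# On the Gap Between Linear and Bayesian Estimators for Non-Gaussian Innovation Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—For non-Gaussian signals, the Bayesian estimator is linear only in exceptional cases. In this paper, we determine how much is lost by using a linear estimator anyway. The loss is the sum, over uncorrelated error directions, of the relative reductions in mean-square error achieved by the Bayesian estimator. We first consider i.i.d. innovations with a smooth density and tails of the form $\exp(-\theta|x|^\beta)$, for any $\beta>0$, observed through an arbitrary matrix with or without Gaussian noise. If the law is symmetric with nonzero excess kurtosis, we show that the loss lies between two constant multiples of $\sum_iS_{ii}^3-\sum_{i,j}S_{ij}^4$, where $S$ is the covariance of the best linear estimate of the innovations. The constants depend only on the law, and not on the dimension, the matrix, or the noise level. Similar formulas cover skewed laws and vanishing cumulants. An explicit polynomial correction of the linear estimator recovers a fixed fraction of the loss. At bounded signal-to-noise ratio, a moment condition suffices for matching bounds. Finally, we prove the continuous-domain formula for symmetric Lévy noises with sufficiently light jumps, provided that the measurements have a Gaussian component and bounded leverage.**

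***Index Terms*—Bayesian Estimator, Cumulant, Innovation Model, Interpolation, Linear Inverse Problem, Wiener Filter.**

## I. Introduction

Many signal models are obtained by applying a linear shaping operator to a white, non-Gaussian innovation [1]. Given linear measurements of such a signal, there are two natural estimators. The best linear one (Wiener filter, Kalman smoother, spline interpolator) is explicit. The posterior mean has a smaller error, but it is rarely available in closed form, and its advantage is usually assessed by simulation [2], [3].

One line of work asks when the two estimators coincide. It goes back to the characterization theorems of mathematical statistics [4]. Akyol, Viswanatha, and Rose found matching conditions for a source in additive noise [5]. Amini, Thévenaz, Ward, and Unser treated the interpolation of continuous-time AR(1) processes with symmetric innovations [6]. They showed that, among innovations with a finite first moment, the interpolator is linear exactly when the law is stable or the pole is at the origin. Linearity is thus a joint property of the law and of the measurement geometry. Results of this kind do not say how large the gap is when it is not zero.

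A second line of work is concerned with large or densely sampled systems. The limiting minimum mean-square error (MMSE) is known for i.i.d. random measurement matrices [7], [8]. Kriging is asymptotically optimal for a class of transformed Gaussian fields [9]. Closest to our subject, Hall and Li [10], Leeb [11], and Steinberger and Leeb [12] showed that the conditional mean of an $N$-dimensional vector is nearly linear given *most* of its $M$-dimensional projections. The bounds of [12] allow for dependent entries. They are upper bounds only, require $M/\log N$ to be small, and do not apply to a prescribed projection.

### A. Scope

We fix the law of the innovation, which has finite variance, and ask for the size of the gap as a function of the measurement operator. The operator is deterministic and arbitrary. The problem therefore includes interpolation, denoising, deconvolution, and compressed sensing. We look for upper and lower bounds that match up to constants independent of the size of the problem. Such bounds must vanish at every exceptional configuration, such as the Lévy case of [6], and must do so at the correct rate.

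### B. Contribution

We show that the gap is governed by explicit polynomials $D_k$ in the covariance of the linear estimate. Theorem 1 proves this for smooth laws with tails of the form $\exp(-\theta|x|^\beta)$, at every noise level including zero. Theorem 2 treats all laws with enough moments, at bounded signal-to-noise ratio. Theorem 3 treats continuous-domain models with a Gaussian component and light jumps. To our knowledge, these are the first matching bounds that hold for arbitrary measurement matrices.

In all three settings, a single polynomial correction captures a fixed fraction of what any nonlinear method can gain. For the laws of Theorem 1, we also find the sharp range in which random projections have a nearly linear conditional mean. It is $M=o(N^{1/2})$ when the skewness is nonzero, and $M=o(N^{2/3})$ for symmetric laws with nonzero excess kurtosis.

The lower bound uses Wick polynomials [13], [14]. Cubic nonlinearities of the same type are familiar from independent component analysis [15]. The main difficulty is the upper bound in Theorem 1, which must control all estimators in the absence of noise. We start from the zero-bias identity [16] and finish with the orthogonality that underlies Hoeffding's decomposition [17]. The new step, between these two, is a reduction to pairs of innovations, for which we solve a transport equation or a wave equation in the plane.

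### C. Outline

Section II defines the model and the gain of nonlinear estimation. The results are stated in Section III. Sections IV and V contain the geometric and analytic tools, and Section VI contains the proofs. We work out three examples in Section VII and conclude in Section VIII.

## II. Innovation Model

### A. Innovation Process

The signal is $s=\mathrm L^{-1}w$, where $\mathrm L^{-1}$ is a linear shaping operator. We consider two kinds of innovation $w$.

In the *discrete model*, $w=(w_1,\dots,w_N)$ has i.i.d. non-Gaussian entries with mean $0$ and variance $1$. Their cumulants are denoted by $c_k$. The variable $x$ ranges over $\{1,\dots,N\}$, and integrals over this domain stand for sums.

In the *continuous model*, $w$ is a symmetric Lévy white noise on $\mathbb R^d$ with Lévy exponent

$$-\frac{\sigma^2\omega^2}{2}-\int(1-\cos a\omega)\,\nu(\mathrm da),\qquad \sigma^2+\int a^2\nu(\mathrm da)=1,$$

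where $\nu\neq0$. Here $c_2=1$, and $c_k=\int a^k\nu(\mathrm da)$ for $k\ge3$. In particular, $c_4>0$.

In both models, the joint cumulant of $\langle h_1,w\rangle,\dots,\langle h_k,w\rangle$ is $c_k\int h_1\cdots h_k$, whenever the moments exist.

**Definition 1.** A law is *regular* if it has a smooth density $p$ with the following two properties.

1. There is a function $W(t)=\theta_\pm|t|^\beta$ for $\pm t\ge0$, with $\beta,\theta_+,\theta_->0$, such that, for all $\epsilon>0$ and $r\ge0$,
$$p(t)\ge C_\epsilon^{-1}\mathrm e^{-(1+\epsilon)W(t)},\qquad |p^{(r)}(t)|\le C_{\epsilon,r}\,\mathrm e^{-(1-\epsilon)W(t)}.\tag{1}$$
2. Either $p$ is symmetric, or some odd cumulant is nonzero.

The second property is automatic for $\beta\ge1$, since the moments then determine the law. After standardization, the logistic and hyperbolic-secant laws, all finite mixtures of nondegenerate Gaussians, and the densities proportional to $\exp(-(1+t^2)^{\beta/2})$ are regular.

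### B. Measurements

We observe the finite vector

$$y=\int\psi(x)w(x)\,\mathrm dx+Bn,\tag{2}$$

where $n\in\mathbb R^{N'}$ is a standard Gaussian vector independent of $w$. The matrix $B$ is arbitrary and may be zero. In the discrete model, (2) reads $y=Aw+Bn$ with an arbitrary matrix $A$. In the continuous model, the components of $\psi$ belong to $L_2\cap L_\infty$. For instance, the samples of $s=h*w$ correspond to $\psi_m(x)=h(\bar x_m-x)$.

The best linear estimate of the innovation is $z(x)=\psi(x)^{T}\operatorname{Cov}(y)^+y$, where $^+$ denotes the pseudo-inverse. Its covariance is

$$S(x,x')=\psi(x)^{T}\operatorname{Cov}(y)^+\psi(x').\tag{3}$$

In the discrete model, $S=A^T(AA^T+BB^T)^+A$. We call $S(x,x)$ the leverage of $x$ and denote by $\Lambda>0$ an upper bound on it. In the discrete model, we take $\Lambda=1$.

### C. Nonlinear Gain

A *target* is a finite vector $t$ of linear functionals $\langle h,w\rangle$ with $h\in L_2$. Let $\Sigma_{\rm lin}$ and $\Sigma_{\rm B}$ be the error covariances of its best linear estimator and of its posterior mean. We define

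$$G(t)=\operatorname{tr}\big(\Sigma_{\rm lin}^+(\Sigma_{\rm lin}-\Sigma_{\rm B})\big),\qquad \mathcal G=\sup_tG(t).\tag{4}$$

Thus, $G(t)$ adds up the relative error reductions along the principal directions of the linear error. The gain $\mathcal G$ is zero if and only if the Bayesian estimator of every target is linear. The gain of any other estimator is defined by putting the second-moment matrix of its error in place of $\Sigma_{\rm B}$.

Lemma 1 below shows that, in the discrete model, $\mathcal G=G(w)=G(s)$ for every invertible shaping operator. The ordinary difference of mean-square errors for $s$ therefore lies between $\mathcal G$ times the smallest and $\mathcal G$ times the largest nonzero eigenvalue of $\Sigma_{\rm lin}$. If $B=0$, then $S$ is an orthogonal projection, and

$$\mathcal G=\mathbb E\big\|\mathbb E\{w\mid y\}-Sw\big\|^2=\mathrm{LMMSE}(w)-\mathrm{MMSE}(w),\tag{5}$$

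where LMMSE is the mean-square error of the best linear estimator.

## III. Main Results

For $k\ge3$, let

$$D_k=\int S(x,x)^{k-1}\mathrm dx-\iint S(x,x')^k\,\mathrm dx\,\mathrm dx'.\tag{6}$$

In the discrete model, this is $\sum_iS_{ii}^{k-1}-\sum_{i,j}S_{ij}^k$. These numbers are nonnegative (Lemma 2) and involve only second-order statistics.

For a regular law, let $k_{\rm e}$ be the smallest even $k\ge4$ with $c_k\ne0$. It exists because, otherwise, $w_1-w_2$ would have Gaussian moments, and $w_1$ would be Gaussian by Cramér's theorem. If the law is not symmetric, let $k_{\rm o}$ be the smallest odd $k\ge3$ with $c_k\neq0$.

**Theorem 1.** *Consider the discrete model with a regular non-Gaussian law. Let $D=D_{k_{\rm e}}$ if the law is symmetric, and $D=D_{k_{\rm e}}+D_{k_{\rm o}}$ otherwise. There are constants $C_1,C_2>0$, which depend only on the law, such that*

$$C_1D\le\mathcal G\le C_2D\tag{7}$$

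*for all dimensions and all matrices $A$ and $B$. In particular, for a symmetric regular law with $c_4\ne0$,*

$$\mathcal G\asymp\sum_iS_{ii}^3-\sum_{i,j}S_{ij}^4.\tag{8}$$

*For a regular law with $c_3\neq0$, we have $\mathcal G\asymp D_3$.*

Here, $\asymp$ means that each side is at most a constant multiple of the other. By (13) below, the right-hand side of (8) vanishes exactly when $S$ projects onto a span of disjointly supported vectors with entries in $\{0,\pm1\}$. The increments of a Lévy process have this block structure, which explains the exception found in [6].

**Remark 1.** Some regularity is necessary. Let $w_i=\pm1$ and $y=w_1\cos t+w_2\sin t$, with $0<t<\pi/4$. Then $y$ determines $w$, so that $\mathcal G=1$, whereas $D_4=\frac1{16}\sin^24t$ can be arbitrarily small.

The lower bound needs no regularity and is constructive. The Wick powers ${:}Z^m{:}$ of a random variable $Z$ are the polynomials defined by the formal series $\mathrm e^{uZ}/\mathbb E\,\mathrm e^{uZ}=\sum_m{:}Z^m{:}\,u^m/m!$.

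**Proposition 1.** *In either model, let $k\ge3$ and assume that the innovation has finite moments of order $2k-2$. There is a constant $K$, which depends only on $k$, $\Lambda$, and the law, such that the estimator*

$$\tilde w=z+\frac{c_k}{K}(\mathrm I-S)\,{:}z^{k-1}{:}\tag{9}$$

*has a gain of at least $c_k^2D_k/K$. Hence, $\mathcal G\ge c_k^2D_k/K$. For a symmetric law and $k=4$, one can take $K=6+9|c_4|\Lambda+|c_6|\Lambda^2$.*

The Wick power in (9) is taken pointwise. In the symmetric case with $k=4$, it is simply $z(x)^3-3S(x,x)z(x)$. In each of our three theorems, (9) achieves a fixed fraction of the Bayesian gain. (For a nonsymmetric law in Theorem 1, one takes the better of $k_{\rm e}$ and $k_{\rm o}$.)

The next result allows for atoms and power-law tails. It covers the Laplace and Bernoulli-Gaussian laws, finite alphabets, and the Student laws with more than eight degrees of freedom.

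**Theorem 2.** *Consider the discrete model $y=Aw+n$ with $\|A\|^2\le\rho$ in operator norm. Let $k\ge3$ be the smallest index with $c_k\ne0$, and assume that $\mathbb E\,w_1^{2k}<\infty$. Then*

$$\mathcal G\asymp D_k\asymp\sum_i\|A_i\|^{2k-2},\tag{10}$$

*where the $A_i$ are the columns of $A$. The constants depend only on the law and on $\rho$.*

Our last theorem returns to the continuous domain.

**Theorem 3.** *In the continuous model, assume that the Gaussian part of $y$ has covariance at least $\eta\operatorname{Cov}(y)$ for some $\eta>0$. (If $\sigma>0$, this holds with $\eta=\sigma^2$, even without noise.) Assume also that $\int a^2\mathrm e^{\theta a^2}\nu(\mathrm da)<\infty$ for some $\theta>\Lambda/(2\eta)$. Then*

$$\frac{c_4^2\,D_4}{6+9c_4\Lambda+c_6\Lambda^2}\le\mathcal G\le\sum_{k\ge4}\frac{c_k^2\,D_k}{(k-1)!\,\eta^{k-1}}\le C\,D_4,\tag{11}$$

*where $C$ depends only on $\nu$, $\eta$, and $\Lambda$.*

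**Remark 2.** Let $s=h*w$ be a stationary autoregressive process of any order, sampled at finitely many distinct integers. The covariance of the samples is at least $\alpha_0\mathrm I$, where $\alpha_0=\min_{|\omega|\le\pi}|\hat h(\omega)|^2>0$. We may therefore take $\Lambda=\alpha_0^{-1}\sup_x\sum_{m\in\mathbb Z}h(m-x)^2$. The constants in (11) then do not depend on the number of samples.

## IV. Preliminaries

Let $\mathcal H=\mathcal H_1\oplus\mathbb R^{N'}$, where $\mathcal H_1$ is $\mathbb R^N$ or $L_2(\mathbb R^d)$. For $g=(g_1,g_2)\in\mathcal H$, set

$$X(g)=\langle g_1,w\rangle+g_2\cdot n.$$

This is an isometry into the space of square-integrable random variables. Let $\mathcal M\subset\mathcal H$ be the subspace that $X$ maps onto the span of the measurements. Let $P$ be the orthogonal projection onto $\mathcal M$, and let $Q=\mathrm I-P$.

Neither $\mathcal G$ nor $S$ changes if we remove redundant measurements and whiten the others. We may thus assume that $y\in\mathbb R^M$ has identity covariance, in which case we write $\varphi$ instead of $\psi$. Then

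$$S(x,x')=\varphi(x)\cdot\varphi(x'),\qquad\int\varphi\varphi^T\preceq\mathrm I.$$

Tensors are equipped with the Euclidean norm.

**Lemma 1.** *If $g$ runs over an orthonormal basis of $\mathcal M^\perp$, then*

$$\mathcal G=\sum_g\mathbb E\big(\mathbb E\{X(g)\mid y\}\big)^2.\tag{12}$$

**Proof.** The linear estimator of $\langle h,w\rangle$ has error $X(Qh)$. Hence, the error vector $e$ of a target spans $X(\mathcal W)$ for a finite-dimensional subspace $\mathcal W\subset Q\mathcal H_1$, and every such subspace occurs. We have $\Sigma_{\rm lin}=\operatorname{Cov}(e)$ and $\Sigma_{\rm lin}-\Sigma_{\rm B}=\operatorname{Cov}(\mathbb E\{e\mid y\})$. It follows that $G(t)$ is the sum in (12) taken over an orthonormal basis of $\mathcal W$. The supremum is the sum over a basis of the closure of $Q\mathcal H_1$.

If $g\in\mathcal M^\perp$ is orthogonal to $Q\mathcal H_1$, then $g_1=0$. In that case, $X(g)=g_2\cdot n$ is uncorrelated with $Bn$, hence independent of $y$, and it contributes nothing. ∎

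**Lemma 2.** *Let $k\ge3$ and $T_g=\int g_1(x)\varphi(x)^{\otimes(k-1)}\mathrm dx$.*

*(i) If $g$ runs over an orthonormal basis of $\mathcal M^\perp$, then $\sum_g\|T_g\|^2=D_k$.*

*(ii) The function $r(x)=S(x,x)-\int S(x,x')^2\mathrm dx'$ is nonnegative, and*

$$D_k=\frac12\iint S(x,x')^2\big\|\varphi(x)^{\otimes(k-2)}-\varphi(x')^{\otimes(k-2)}\big\|^2\mathrm dx\,\mathrm dx'+\int r(x)\|\varphi(x)\|^{2k-4}\mathrm dx.\tag{13}$$

*(iii) We have $D_k\le(k-2)^2\Lambda^{k-3}D_3$. For even $k$, we also have $D_k\le(k/2-1)^2\Lambda^{k-4}D_4$.*

**Proof.** (i) By Parseval's identity, the sum over a basis of $\mathcal H$ is $\int\|\varphi\|^{2k-2}$. The whitened measurements give an orthonormal basis of $\mathcal M$, over which the sum is $\|\int\varphi^{\otimes k}\|^2=\iint S^k$. The difference is $D_k$.

(ii) The sign of $r$ follows from $\int\varphi\varphi^T\preceq\mathrm I$. The identity follows by expanding the square.

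(iii) By telescoping, $\|u^{\otimes m}-v^{\otimes m}\|\le m\max(\|u\|,\|v\|)^{m-1}\|u-v\|$. Apply this in (13), first with $u=\varphi(x)$, $v=\varphi(x')$, and then with their tensor squares. In the last integral of (13), use $\|\varphi\|^2\le\Lambda$. ∎

We also need a converse of the telescoping bound. It is proved in Appendix A.

**Lemma 3.** *Let $u,v$ be Euclidean vectors and $R=\max(\|u\|,\|v\|)$. There is a constant $C_m$, depending only on $m\ge1$, such that*

$$C_m\|u^{\otimes m}-v^{\otimes m}\|\ge\begin{cases}\|u-v\|\,R^{m-1},&m\text{ odd},\\ \|u-v\|\,\|u+v\|\,R^{m-2},&m\text{ even}.\end{cases}$$

## V. Pairs of Innovations

Throughout this section, $p$ is a regular density. Its zero-bias density [16] is

$$q(t)=\int_t^\infty\xi p(\xi)\,\mathrm d\xi=-\int_{-\infty}^t\xi p(\xi)\,\mathrm d\xi.$$

It obeys the upper bounds in (1). Integration by parts gives $\int tfp=\int f'q$ for smooth $f$ with $f$ and $f'$ bounded. For the standard Gaussian, $q=p$.

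We shall see that the nonlinearity of the Bayesian estimator is carried by the function $q\otimes p-p\otimes q$ on $\mathbb R^2$. Our aim is to write it as a sum of suitable derivatives of functions that decay faster than $\sqrt{p\otimes p}$.

Let $\Omega(t,t')=W(t)+W(t')$, and let $\partial,\partial'$ be the derivatives in $t,t'$. We denote by $\mathcal A$ the space of smooth functions on $\mathbb R^2$ for which there is a $\theta>\frac12$ such that every partial derivative, including that of order zero, is $O(\mathrm e^{-\theta\Omega})$. The subspace $\mathcal A^+$ consists of the functions for which every $\theta<1$ works. The space $\mathcal A_1$ is defined like $\mathcal A$, on $\mathbb R$ and with $W$ in place of $\Omega$. By (1), for all $\Theta\in\mathcal A$, $\vartheta\in\mathcal A_1$, and all orders of differentiation,

$$\iint\frac{(\partial^a\partial'^b\Theta)^2}{p\otimes p}<\infty,\qquad\int\frac{(\vartheta^{(a)})^2}{p}<\infty.\tag{14}$$

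Note that $p\in\mathcal A_1$. The following division lemma is proved in Appendix B.

**Lemma 4.**

*(i) If the Fourier transform of $\Gamma\in\mathcal A$ vanishes to order at least $m$ at the origin, then $\Gamma=\sum_{a+b=m}\partial^a\partial'^b\Theta_{a,b}$ with $\Theta_{a,b}\in\mathcal A$. The analogous statement holds in $\mathcal A_1$.*

*(ii) If $\Gamma\in\mathcal A^+$ and $\Gamma(t',t)=-\Gamma(t,t')$, then $\Gamma=(\partial-\partial')\Theta$ with $\Theta\in\mathcal A$.*

*(iii) If, in addition to the hypotheses of (ii), $W$ is even and $\Gamma$ is even in each variable, then $\Gamma=(\partial^2-\partial'^2)\Theta$ with $\Theta\in\mathcal A$.*

Let $\Pi$ be the finite set of polynomials

$$(u^2-v^2)u^av^b,\qquad a+b=k_{\rm e}-4,$$

to which we add, if the law is not symmetric, the polynomials

$$(u-v)u^av^b,\qquad a+b=k_{\rm o}-3.$$

Their degrees are $k_{\rm e}-2$ and $k_{\rm o}-2$, respectively. Let $k_*$ be the smallest $k\ge3$ with $c_k\neq0$.

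**Lemma 5.** *There are $\vartheta\in\mathcal A_1$ and $\Theta_\pi\in\mathcal A$ such that*

$$q-p=\vartheta^{(k_*-2)},\qquad q\otimes p-p\otimes q=\sum_{\pi\in\Pi}\pi(\partial,\partial')\Theta_\pi.\tag{15}$$

**Proof.** Write $\hat p(u)=\int p(t)\mathrm e^{\mathrm jut}\mathrm dt$. From $q'=-tp$, we get $\hat q(u)=-\hat p'(u)/u$. Hence, as Taylor series at the origin,

$$\hat q(u)=\hat p(u)\Big(1+\sum_{k\ge3}\frac{c_k(\mathrm ju)^{k-2}}{(k-1)!}\Big).$$

Lemma 4-(i) now gives the first identity. The function $\Gamma=q\otimes p-p\otimes q$ is antisymmetric and belongs to $\mathcal A^+$. Its transform has the Taylor series

$$\hat\Gamma(u,v)=\hat p(u)\hat p(v)\sum_{k\ge3}\frac{c_k\big((\mathrm ju)^{k-2}-(\mathrm jv)^{k-2}\big)}{(k-1)!}.\tag{16}$$

Suppose that $p$ is symmetric. Then $W$ and $q$ are even, and Lemma 4-(iii) gives $\Gamma=(\partial^2-\partial'^2)\Theta$. By (16), $\hat\Gamma$ vanishes to order $k_{\rm e}-2$. Orders of vanishing add under multiplication, so $\hat\Theta$ vanishes to order $k_{\rm e}-4$. We conclude by Lemma 4-(i).

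Suppose that $p$ is not symmetric, and let

$$\Gamma_0=\Gamma-\sum_{\substack{k_{\rm e}\le k<k_{\rm o}\\k\text{ even}}}\frac{c_k}{(k-1)!}\big(\partial^{k-2}-\partial'^{k-2}\big)(p\otimes p).$$

Each subtracted operator is the product of $\partial^2-\partial'^2$ and a homogeneous operator of order $k-4\ge k_{\rm e}-4$. These terms thus have the required form. The remainder $\Gamma_0$ is antisymmetric, belongs to $\mathcal A^+$, and its transform vanishes to order $k_{\rm o}-2$. By Lemma 4-(ii), $\Gamma_0=(\partial-\partial')\Theta$, where $\hat\Theta$ vanishes to order $k_{\rm o}-3$. Lemma 4-(i) completes the proof. ∎

## VI. Proofs

### A. Proof of Proposition 1

Wick products ${:}Y_1\cdots Y_m{:}$ are the symmetric multilinear versions of the Wick powers. We use the diagram formula [14]. It states that $\mathbb E\{{:}Y_1\cdots Y_m{:}\;{:}Y'_1\cdots Y'_{m'}{:}\}$ is a sum over those partitions of the $m+m'$ variables in which every block meets both groups. Each partition contributes the product of the joint cumulants of its blocks.

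Let $m=k-1$ and

$$F_g=\int g_1(x)\,{:}z(x)^m{:}\,\mathrm dx=\langle T_g,{:}y^{\otimes m}{:}\rangle.$$

When one group has a single variable, only the one-block partition remains. Hence $\mathbb E\{X(g)\,{:}y^{\otimes m}{:}\}=c_kT_g$, first for bounded $g_1$ and then for all $g$ by continuity. Therefore,

$$\mathbb E\{X(g)F_g\}=c_k\|T_g\|^2.\tag{17}$$

To bound $\mathbb EF_g^2$, let $U_a$ map a tensor $T$ of order $a\ge1$ to the function $x\mapsto\langle T,\varphi(x)^{\otimes a}\rangle$. Viewing $T$ as a matrix acting on one index, we obtain

$$\|U_aT\|^2\le\Lambda^{a-1}\int\|T\varphi(x)\|^2\mathrm dx\le\Lambda^{a-1}\|T\|^2.$$

Consider a block with $a$ variables in the first group and $b$ in the second. Its cumulant tensor, seen as an operator from tensors of order $b$ to tensors of order $a$, is the identity if $a=b=1$ and is $c_{a+b}U_a^*U_b$ otherwise. Its norm is at most $|c_{a+b}|\Lambda^{(a+b)/2-1}$. A partition contributes the quadratic form, evaluated at $T_g$, of the tensor product of these operators. It follows that

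$$\mathbb EF_g^2\le K\|T_g\|^2,\qquad K=\sum_{\text{partitions}}\ \prod_{\text{blocks }J}|c_{|J|}|\,\Lambda^{|J|/2-1}.\tag{18}$$

For a symmetric law and $m=3$, the partitions that contribute are six pairings, nine partitions with block sizes $4$ and $2$, and the one-block partition. This gives the stated value of $K$.

For a unit vector $g$, (17) and (18) yield

$$\mathbb E\Big(X(g)-\frac{c_k}KF_g\Big)^2\le1-\frac{c_k^2}K\|T_g\|^2.\tag{19}$$

Since $(Qh)_1=(\mathrm I-S)h$, the error of (9) for the target $\langle h,w\rangle$ is $X(g)-(c_k/K)F_g$ with $g=Qh$. We sum the error reductions in (19) as in Lemma 1, noting that $T_g=0$ when $g_1=0$. By Lemma 2-(i), the gain is at least $c_k^2D_k/K$. The posterior mean does at least as well in every direction. □

### B. Proof of Theorem 1

The lower bound follows from Proposition 1. The last assertion of the theorem follows from (7) and Lemma 2-(iii). We prove the upper bound in three steps, with $C$ denoting constants that depend only on the law.

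Write $X=(w,n)\in\mathbb R^{N+N'}$. Let $p_i$ be the density of $X_i$, let $q_i$ be its zero-bias density, and let $\tau_i=q_i(X_i)/p_i(X_i)$. Put $a_i=Pe_i$, where $(e_i)$ is the standard basis. For $i,j\le N$,

$$a_i\cdot a_j=P_{ij}=S_{ij},\qquad\sum_{l>N}P_{il}^2=r(i),\tag{20}$$

where the second identity comes from $P^2=P$.

A *test function* is a function on $\mathbb R^{N+N'}$ of the form $f(X)=F(y)$, with $F$ smooth and compactly supported. Its gradient lies in $\mathcal M$, so that

$$\partial_if=a_i\cdot\nabla f=\sum_jP_{ij}\partial_jf.\tag{21}$$

The derivatives of a test function are again test functions.

**Claim 1.** *For every index $i$ and every test function $f$,*

$$\mathbb E\{X(Qe_i)f\}=\sum_{j\ne i}P_{ij}\,\mathbb E\{(\tau_i-\tau_j)\partial_jf\}.\tag{22}$$

**Proof.** We have $X(Qe_i)=X_i-\sum_jP_{ij}X_j$ and $\mathbb E\{X_jf\}=\mathbb E\{\tau_j\partial_jf\}$ for every $j$. Apply (21) to the term $\mathbb E\{\tau_i\partial_if\}$. ∎

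Fix $i$. For $j\neq i$, Lemma 5 expresses $q_i\otimes p_j-p_i\otimes q_j$ as a sum of at most $|\Pi|$ terms $\pi(\partial_i,\partial_j)\Theta$, with $\pi$ homogeneous of degree $m$. To each term, we attach a tensor $T^{j,\pi}$ of order $m$, as follows.

| Indices | $\pi(u,v)$ | $\Theta$ | $T^{j,\pi}$ |
|---|---|---|---|
| $i,j\le N$ | $(u^2-v^2)u^av^b$ | $\Theta_\pi$ | $(a_i-a_j)\otimes(a_i+a_j)\otimes a_i^{\otimes a}\otimes a_j^{\otimes b}$ |
| $i,j\le N$ | $(u-v)u^av^b$ | $\Theta_\pi$ | $(a_i-a_j)\otimes a_i^{\otimes a}\otimes a_j^{\otimes b}$ |
| $i\le N<j$ | $u^{k_*-2}$ | $\vartheta\otimes p_j$ | $a_i^{\otimes(k_*-2)}$ |
| $j\le N<i$ | $v^{k_*-2}$ | $-p_i\otimes\vartheta$ | $a_j^{\otimes(k_*-2)}$ |

There are no terms when $i,j>N$. For an $m$-tuple $\mathbf l$ of indices, write $\partial_{\mathbf l}=\partial_{l_1}\cdots\partial_{l_m}$ and define the random variable

$$R_{j,\pi,\mathbf l}=\left.\frac{\partial_j\partial_{\mathbf l}\big(\Theta(t_i,t_j)\prod_{h\ne i,j}p_h(t_h)\big)}{\prod_hp_h(t_h)}\right|_{t=X}.$$

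**Claim 2.** *For every test function $f$, we have $\mathbb E\{X(Qe_i)f\}=\mathbb E\{R^{(i)}f\}$, where*

$$R^{(i)}=-\sum_{j\ne i}\sum_\pi\sum_{\mathbf l}P_{ij}\,T^{j,\pi}_{\mathbf l}\,R_{j,\pi,\mathbf l}.\tag{23}$$

**Proof.** Let $\bar p=\prod_{h\neq i,j}p_h$. Repeated use of (21) shows that $\pi(\partial_i,\partial_j)$ acts on test functions as $\sum_{\mathbf l}T^{j,\pi}_{\mathbf l}\partial_{\mathbf l}$. The contribution of one term to $\mathbb E\{(\tau_i-\tau_j)\partial_jf\}$ is therefore

$$\begin{aligned}\int\partial_jf\;\big(\pi(\partial_i,\partial_j)\Theta\big)\,\bar p&=(-1)^m\int\big(\pi(\partial_i,\partial_j)\partial_jf\big)\,\Theta\,\bar p\\&=(-1)^m\sum_{\mathbf l}T^{j,\pi}_{\mathbf l}\int(\partial_{\mathbf l}\partial_jf)\,\Theta\,\bar p\\&=-\sum_{\mathbf l}T^{j,\pi}_{\mathbf l}\,\mathbb E\{fR_{j,\pi,\mathbf l}\}.\end{aligned}$$

There are no boundary terms, since the derivatives of $f$ are bounded and those of $\Theta\bar p$ decay rapidly. It remains to insert this in (22). ∎

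**Claim 3.** *We have*

$$\mathbb E\big(R^{(i)}\big)^2\le C\sum_{j\ne i}P_{ij}^2\sum_\pi\|T^{j,\pi}\|^2.\tag{24}$$

**Proof.** The variable $R_{j,\pi,\mathbf l}$ is a product of independent factors. One is a derivative of $\Theta$, of order at most $m+1$, divided by $p_ip_j$. At most $m$ others have the form $p_h^{(a)}/p_h$ with $1\le a\le m$. All these factors come from a finite list that is determined by the law. They are square-integrable by (14) and its Gaussian counterpart. Hence, $\mathbb ER_{j,\pi,\mathbf l}^2\le C$.

Let $J=\{j,l_1,\dots,l_m\}\setminus\{i\}$. The variable $R_{j,\pi,\mathbf l}$ depends only on $X_i$ and on the $X_h$ with $h\in J$. For every $h\in J$, its numerator is a derivative in $t_h$, so its average over $X_h$ is zero. Two such variables with different sets $J$ are therefore orthogonal: it suffices to average over a coordinate that belongs to only one of the sets.

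Finally, for each $\pi$, a given set $J$ arises from at most $(m+2)^{m+1}$ pairs $(j,\mathbf l)$. We group the terms of (23) according to $J$ and apply the Cauchy-Schwarz inequality within each group. This gives (24). ∎

Test functions are dense among the square-integrable functions of $y$. By Claim 2, $\mathbb E\{X(Qe_i)\mid y\}=\mathbb E\{R^{(i)}\mid y\}$. The vectors $Qe_i$ form a Parseval frame of $\mathcal M^\perp$, and can thus replace the basis in (12). Therefore,

$$\mathcal G\le\sum_i\mathbb E\big(R^{(i)}\big)^2.$$

For $i,j\le N$, Lemma 3 gives $\|T^{j,\pi}\|\le C\|a_i^{\otimes m}-a_j^{\otimes m}\|$. Together with (20) and (24), this yields

$$\mathcal G\le C\sum_k\sum_{i,j\le N}S_{ij}^2\big\|a_i^{\otimes(k-2)}-a_j^{\otimes(k-2)}\big\|^2+C\sum_{i\le N}r(i)\|a_i\|^{2k_*-4},$$

where $k$ takes the value $k_{\rm e}$ and, for a nonsymmetric law, also $k_{\rm o}$. The vectors $a_i$ and $\varphi(i)$ have the same Gram matrix, and $k_*$ is one of the values of $k$. By (13), the right-hand side is at most $CD$. □

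### C. Proof of Theorem 2

Let $H=A^TA$, so that $S=H(\mathrm I+H)^{-1}$. Then

$$\frac{H}{1+\rho}\preceq S\preceq H,\qquad\frac{\mathrm I}{1+\rho}\preceq\mathrm I-S\preceq\mathrm I.$$

The entrywise power $S^{\circ(k-1)}$ is positive semidefinite, and $D_k=\operatorname{tr}((\mathrm I-S)S^{\circ(k-1)})$. It follows that $D_k\asymp\sum_iS_{ii}^{k-1}\asymp\sum_i\|A_i\|^{2k-2}$. Proposition 1 gives the lower bound on $\mathcal G$.

The vectors $(e_i,-A_i)$ form a basis of $\mathcal M^\perp$ whose Gram matrix is $\mathrm I+H\succeq\mathrm I$. By Lemma 1,

$$\mathcal G\le\sum_i\mathbb E\big(\mathbb E\{w_i-A_i\cdot n\mid y\}\big)^2.$$

The $i$th term can only increase if we also condition on all $w_j$ with $j\ne i$. Only the component of $A_iw_i+n$ along $A_i$ is then informative. It thus suffices to prove that

$$\mathbb E\big(\mathbb E\{\xi-\gamma Z\mid\gamma\xi+Z\}\big)^2\le C\gamma^{2k-2}\qquad(\gamma\ge0),\tag{25}$$

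where $\xi$ has the law of $w_1$ and $Z$ is an independent standard Gaussian. This is a low-SNR estimate of the kind studied in [18]. We prove it under our moment assumption.

The cases $\gamma=0$ and $\gamma\ge1$ are immediate. For $0<\gamma<1$, let $E$ be the event $\{|\xi|\le1/\gamma\}$. Its complement contributes at most

$$\mathbb E\{(\xi-\gamma Z)^2\mathbb 1_{E^c}\}\le2\gamma^{2k-2}\,\mathbb E\xi^{2k}.$$

Write $\mathrm e^{tv-t^2/2}=\sum_mt^m\mathrm{He}_m(v)/m!$, where $\mathrm{He}_m$ are the Hermite polynomials. The density of $Y=\gamma\xi+Z$ with respect to the standard Gaussian measure is $\ell(v)=\mathbb E\,\mathrm e^{\gamma\xi v-\gamma^2\xi^2/2}$. By Jensen's inequality, $\ell\ge\mathrm e^{-1/2}$. Bayes' rule gives

$$\mathbb E\{(\xi-\gamma Z)\mathbb 1_E\mid Y\}=\frac1{\ell(Y)}\sum_{m\ge0}\frac{b_m\mathrm{He}_m(Y)}{m!},\qquad b_m=\gamma^m\,\mathbb E\{(\xi^{m+1}-m\xi^{m-1})\mathbb 1_E\}.$$

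The second moment of this variable is at most $\mathrm e^{1/2}\sum_mb_m^2/m!$.

Let $\zeta=\max(1,|\xi|)$. For $m\ge k-1$, we have $\gamma^m\zeta^{m+1}\le\gamma^{k-1}\zeta^k$ on $E$. For $m\le k-2$, the same inequality holds on $E^c$. In the latter case, the moments of $\xi$ up to order $m+1$ are Gaussian, so $\mathbb E\{\xi^{m+1}-m\xi^{m-1}\}=0$, and $\mathbb 1_E$ can be replaced by $-\mathbb 1_{E^c}$ in $b_m$. In both cases,

$$|b_m|\le(m+1)\gamma^{k-1}\,\mathbb E\zeta^k.$$

This proves (25). □

### D. Proof of Theorem 3

The first inequality is Proposition 1. For the second, we expand in the Gaussian part of the data. A related use of Hermite expansions and cumulants appears in the low-degree bounds of Schramm and Wein [19].

Let $g\in\mathcal M^\perp$, and let $F$ be smooth and compactly supported. Then

$$\mathbb E\{X(g)F(y)\}=\iint g_1(x)\,a\;\mathbb E\big\{F(y+a\varphi(x))-F(y)-a\varphi(x)\cdot\nabla F(y)\big\}\,\nu(\mathrm da)\,\mathrm dx.\tag{26}$$

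To see this, first take $F(y)=\mathrm e^{\mathrm ju\cdot y}$. Differentiating the joint characteristic function shows that the left-hand side equals

$$\Big(\mathrm j\,\Gamma_u+\iint g_1(x)\,a\,\big(\mathrm e^{\mathrm ja\,u\cdot\varphi(x)}-1\big)\nu(\mathrm da)\,\mathrm dx\Big)\,\mathbb E\,\mathrm e^{\mathrm ju\cdot y},$$

where $\Gamma_u$ is the covariance of the Gaussian parts of $X(g)$ and $u\cdot y$. Since the total covariance is zero, $\Gamma_u=-\iint g_1a^2\,u\cdot\varphi\;\nu(\mathrm da)\,\mathrm dx$. This proves (26) for exponentials. The general case follows by Fourier inversion.

By assumption, $y$ has the law of $\tilde y=y'+\sqrt\eta\,Z$, where $Z$ is a standard Gaussian vector independent of $y'$. For $v\in\mathbb R^M$, let

$$\mathcal E(v)=\mathrm e^{v\cdot Z-\|v\|^2/2}-1-v\cdot Z.$$

A Gaussian shift and an integration by parts show that the inner expectation in (26) equals $\mathbb E\{F(\tilde y)\,\mathcal E(a\varphi(x)/\sqrt\eta)\}$. Consequently,

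$$\mathbb E\big(\mathbb E\{X(g)\mid y\}\big)^2\le\mathbb ER_g^2,\qquad R_g=\iint g_1(x)\,a\;\mathcal E\Big(\frac{a\varphi(x)}{\sqrt\eta}\Big)\nu(\mathrm da)\,\mathrm dx.$$

Since $\mathbb E\{\mathcal E(v)\mathcal E(v')\}=\sum_{m\ge2}(v\cdot v')^m/m!$, we obtain

$$\mathbb ER_g^2=\sum_{m\ge2}\frac{c_{m+1}^2}{m!\,\eta^m}\Big\|\int g_1\varphi^{\otimes m}\Big\|^2.\tag{27}$$

The interchanges of sums and integrals are justified by the bound

$$\sum_{m\ge2}\frac{|v\cdot v'|^m}{m!}\le\|v\|^2\|v'\|^2\,\mathrm e^{(\|v\|^2+\|v'\|^2)/2},$$

because $\int|g_1|\,\|\varphi\|^2$ and $\int|a|^3\mathrm e^{\Lambda a^2/(2\eta)}\nu(\mathrm da)$ are finite. We sum (27) over an orthonormal basis of $\mathcal M^\perp$. Lemmas 1 and 2-(i) then give the second inequality in (11).

The odd cumulants vanish. By Lemma 2-(iii), the last inequality in (11) holds with

$$C=\sum_{k\ge4}\frac{c_k^2\,(k/2-1)^2\Lambda^{k-4}}{(k-1)!\,\eta^{k-1}}.$$

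Writing $c_k^2=\iint(aa')^k\nu(\mathrm da)\nu(\mathrm da')$, we bound this series by a multiple of $\iint|aa'|^3\mathrm e^{\Lambda|aa'|/\eta}\nu(\mathrm da)\nu(\mathrm da')$. This integral is finite because $|aa'|\le(a^2+a'^2)/2$. □

## VII. Examples

Our first example measures how fast the linearity found in [6] is lost as the pole leaves the origin.

**Corollary 1.** *Let $s$ be the stationary solution of $s'+\kappa s=w$ with $\kappa>0$, sampled without noise at $M$ distinct points. Then $D_4=M\kappa^2/3$, whatever the points. Assume moreover that $\sigma>0$, that the jumps are bounded, that $\kappa\le\kappa_0$, and that the points are at least $T$ apart. Then $\mathcal G\asymp M\kappa^2$, with constants that depend only on the innovation, $\kappa_0$, and $T$.*

**Proof.** Let the points be $\bar x_1<\dots<\bar x_M$. The samples span the same space as $s(\bar x_1)$ and the generalized increments $s(\bar x_m)-\mathrm e^{-\kappa(\bar x_m-\bar x_{m-1})}s(\bar x_{m-1})$ of [6]. Hence, we can take $\varphi_m$ to be the normalized restriction of $\mathrm e^{\kappa x}$ to $(\bar x_{m-1},\bar x_m]$, with $\bar x_0=-\infty$. The supports are disjoint, so that

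$$D_4=\sum_m\Big(\int\varphi_m^6-\Big(\int\varphi_m^4\Big)^2\Big).$$

The $m$th term is the variance of $v=\varphi_m^2(x)$ under the probability measure $\varphi_m^2\,\mathrm dx$. Since $\mathrm dv=2\kappa\varphi_m^2\,\mathrm dx$, the variable $v$ is uniform on an interval of length $2\kappa$. Its variance is $\kappa^2/3$. Finally, $\varphi_m^2\le2\kappa/(1-\mathrm e^{-2\kappa T})\le2\kappa_0+1/T$, and Theorem 3 applies. ∎

The second example concerns deterministic compressed sensing.

**Corollary 2.** *Consider the noiseless discrete model with a symmetric regular law and $c_4\neq0$. Assume that $S_{ii}=\delta\in(0,1)$ for all $i$, and that $|S_{ij}|\le\mu\delta$ for $i\ne j$, where $\mu<1$. Then*

$$C_1(1-\mu^2)\,\delta^3\le1-\frac{\mathrm{MMSE}(w)}{\mathrm{LMMSE}(w)}\le C_2\,\delta^3.$$

**Proof.** Since $S$ is a projection, $\sum_{j\ne i}S_{ij}^2=\delta(1-\delta)$ and $D_4=\sum_{i\ne j}S_{ij}^2(\delta^2-S_{ij}^2)$. Moreover, $\mathrm{LMMSE}(w)=N(1-\delta)$. Apply (5) and Theorem 1. ∎

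Here, $\delta=M/N$ is the measurement rate. For such priors and designs, the relative benefit of optimal nonlinear decoding is thus cubic in the rate.

The last example settles, for i.i.d. regular laws of the two main types, the range of dimensions in which the near-linearity of [10]–[12] holds in mean square.

**Corollary 3.** *Consider a regular law with either $c_3\ne0$ (set $k=3$), or symmetry and $c_4\neq0$ (set $k=4$). Let $S$ be the projection onto a uniformly random $M$-dimensional subspace of $\mathbb R^N$, with $1\le M<N$. Then the average over $S$ of $\mathbb E\|\mathbb E\{w\mid Sw\}-Sw\|^2$ is of exact order*

$$(N-M)\,(M/N)^{k-1},$$

*with constants that depend only on the law. It tends to zero if and only if $M=o(N^{1/2})$ for $k=3$, or $M=o(N^{2/3})$ for $k=4$.*

**Proof.** By Theorem 1, it suffices to compute $\mathbb ED_k$. The variable $U=S_{11}$ has the beta law with parameters $M/2$ and $(N-M)/2$. Given $U$, the vector $(S_{1j})_{j\ge2}$ is uniform on the sphere of squared radius $U(1-U)$ in $\mathbb R^{N-1}$. Therefore,

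$$\mathbb ED_3=N\,\mathbb E\{U^2(1-U)\}=\frac{M(M+2)(N-M)}{(N+2)(N+4)}$$

and

$$\begin{aligned}\mathbb ED_4&=N\,\mathbb E\Big\{U^3(1-U)-\frac{3U^2(1-U)^2}{N+1}\Big\}\\&=\frac{M(M+2)(N-M)}{(N+2)(N+4)(N+6)}\Big(M+4-\frac{3(N-M+2)}{N+1}\Big).\end{aligned}$$

The last factor lies between $M+1$ and $M+4$. ∎

## VIII. Conclusion

For regular innovations, we determined the advantage of Bayesian over linear estimation, up to constants, for every measurement matrix and every Gaussian noise covariance. The law determines the constants and selects the relevant polynomials $D_k$, while the measurements enter only through these polynomials. The same description holds under a moment condition at bounded signal-to-noise ratio, and in the continuous domain under the hypotheses of Theorem 3.

The bounds concern the total gain (4), not the gain for one prescribed functional, and we do not claim that the constants are sharp. Our upper bounds do not cover noiseless measurements of innovations with power-law tails or of pure-jump noises. Infinite-variance laws would require a different criterion.

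## Appendix A: Proof of Lemma 3

By homogeneity and symmetry, assume that $\|u\|=1$ and $\|v\|=t\le1$. For even $m$, both sides are unchanged under $v\mapsto-v$, so we may also assume that $u\cdot v\ge0$.

If $t\le\frac12$, then $\|u^{\otimes m}-v^{\otimes m}\|\ge\frac12$, while the right-hand side is at most $4$. If $t>\frac12$, write $u\cdot v=tc$. For either parity, $1-c^m\ge(1-c)/2$. Hence,

$$\|u^{\otimes m}-v^{\otimes m}\|^2=(1-t^m)^2+2t^m(1-c^m)\ge2^{-m}\big((1-t)^2+2t(1-c)\big)=2^{-m}\|u-v\|^2.$$

Since $\|u+v\|\le2$, the lemma follows.

## Appendix B: Proof of Lemma 4

*(i)* Fix a smooth, compactly supported $\chi$ with $\int\chi=1$, and let $\bar\Gamma(t')=\int\Gamma(t,t')\,\mathrm dt$, which belongs to $\mathcal A_1$. The function $\Gamma-\chi\otimes\bar\Gamma$ has zero integral in $t$. Its primitive in $t$ can thus be computed from $+\infty$ when $t\ge0$, and from $-\infty$ when $t\le0$. For $\theta'<\theta$ and $t\ge0$, we have $\int_t^\infty\mathrm e^{-\theta W}\le C\mathrm e^{-\theta'W(t)}$, and similarly on the left. Hence, the primitive belongs to $\mathcal A$.

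In the same way, $\bar\Gamma-\chi\int\bar\Gamma$ has a primitive in $\mathcal A_1$. We obtain $\Gamma=\lambda\,\chi\otimes\chi+\partial\Gamma_1+\partial'\Gamma_2$, with $\lambda\in\mathbb R$ and $\Gamma_1,\Gamma_2\in\mathcal A$. By iteration,

$$\Gamma=\sum_{a+b<m}\lambda_{a,b}\,\partial^a\partial'^b(\chi\otimes\chi)+\sum_{a+b=m}\partial^a\partial'^b\Theta_{a,b}.$$

Since $\hat\chi(0)=1$, the hypothesis on $\hat\Gamma$ forces all $\lambda_{a,b}$ to vanish. The proof in one variable is the same.

For the other two parts, we need a constant $\theta_0\in(\frac12,1]$ such that, whenever $t,t'$ have the same sign and $|t|\ge|t'|$,

$$\min\big\{W(t)+W(t'/2),\;W(t+t'/2)\big\}\ge\theta_0\,\Omega(t,t').\tag{28}$$

By homogeneity, it suffices to bound

$$\frac{\min\{1+(v/2)^\beta,\ (1+v/2)^\beta\}}{1+v^\beta},\qquad0\le v\le1.$$

This ratio equals $1$ at $v=0$. For $v>0$, its numerator exceeds $1$ and its denominator is at most $2$. By compactness, its minimum exceeds $\frac12$.

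*(ii)* Let

$$\Theta(t,t')=-\int_0^\infty\Gamma(t+v,t'-v)\,\mathrm dv,$$

so that $(\partial-\partial')\Theta=\Gamma$. By antisymmetry, the integral of $\Gamma$ over the whole line is zero, and it follows that $\Theta(t',t)=\Theta(t,t')$. It is thus enough to bound the derivatives of $\Theta$ for $t\ge t'$. In that region,

$$\Omega(t+v,t'-v)\ge\theta_0\,\Omega(t,t')\qquad(v\ge0).$$

This is clear if $t\ge0\ge t'$. If $t\ge t'\ge0$, it follows from (28) by distinguishing $v\le t'/2$ from $v\ge t'/2$. The case $0\ge t\ge t'$ is the mirror image. Differentiating under the integral, we get

$$|\partial^a\partial'^b\Theta(t,t')|\le C\,\mathrm e^{-(1-2\epsilon)\theta_0\Omega(t,t')}\int_{\mathbb R}\mathrm e^{-\epsilon W}.$$

For small $\epsilon$, we have $(1-2\epsilon)\theta_0>\frac12$, so $\Theta\in\mathcal A$.

*(iii)* We use d'Alembert's solution

$$\Theta(t,t')=\frac12\iint_{\xi-t\ge|\xi'-t'|}\Gamma(\xi,\xi')\,\mathrm d\xi\,\mathrm d\xi',$$

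which satisfies $(\partial^2-\partial'^2)\Theta=\Gamma$. In the coordinates $\xi+\xi'$ and $\xi-\xi'$, the domain is a quadrant and $\Gamma$ is odd in each coordinate. Hence, $\Theta$ is even in each of $t+t'$ and $t-t'$, and it is enough to consider $t\ge|t'|$.

Every point of the cone has $\xi\ge t$ and satisfies either $|\xi'|\ge|t'|/2$ or $\xi\ge t+|t'|/2$. Since $W$ is even, (28) gives $\Omega(\xi,\xi')\ge\theta_0\Omega(t,t')$ on the cone. The function $\Theta$ is a convolution, so its derivatives are the cone integrals of the derivatives of $\Gamma$. Therefore,

$$|\partial^a\partial'^b\Theta(t,t')|\le C\,\mathrm e^{-(1-2\epsilon)\theta_0\Omega(t,t')}\iint_{\mathbb R^2}\mathrm e^{-\epsilon\Omega},$$

and again $\Theta\in\mathcal A$.
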